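\documentclass[12pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{rem}{Remark}
\numberwithin{equation}{section}
\newcommand{\IR}{\mathbb{R}}
\newcommand{\IZ}{\mathbb{Z}}
\newcommand{\mcA}{\mathcal{A}}
\newcommand{\mcR}{\mathcal{R}}
\newcommand{\one}{\mathbf{1}}

\title{Torsion in the Decision Boundaries of\\ Fully-Connected ReLU Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Vallin, Larsson and Larson proved that a generic ReLU network on $\IR^d$ with one hidden layer of width $d$ has one of only $d$ decision boundaries, up to affine maps. All of these are contractible. We determine how far such a classification can extend to $N\geq 2$ layers of the same width. For $d$ above an absolute constant, every abelian group of order at most $2^{cd^3N^2}$ is the first homology group of a decision boundary that has the Betti numbers of a hyperplane. This is optimal up to the constant $c>0$, since some cyclic group of order at most $2^{9d^3N^2}$ never occurs. The largest torsion that does occur has the doubly exponential order $2^{2^{\Theta(dN)}}$. Finally, for all $d,N\geq2$, the number of decision boundaries up to homeomorphisms of $\IR^d$ is $2^{\Theta(d^3N^2)}$. All our examples persist under small perturbations of the parameters.
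\end{abstract}

\section{Introduction}

A binary classifier is described by the set on which it changes its prediction, and it is natural to ask which sets a given architecture can produce. We study this question for fully-connected ReLU networks whose width equals the input dimension,
\begin{align}\label{eq:net}
\boxed{F=L\circ T^{(N)}\circ\dots\circ T^{(1)},\qquad T^{(k)}(x)=\mathrm{ReLU}(A^{(k)}x+b^{(k)})}
\end{align}
Here $A^{(k)}\in\IR^{d\times d}$, $b^{(k)}\in\IR^d$, and $L:\IR^d\to\IR$ is affine. We say that $F$, and its decision boundary $\Gamma=F^{-1}(0)$, have \emph{type} $(d,N)$.

\paragraph{Contributions.}
Vallin, Larsson and Larson \cite{VLL} show that the generic non-empty decision boundaries of type $(d,1)$ fall into exactly $d$ affine classes. They leave the corresponding question for deeper networks open, and observe that the linear pieces created by further layers depend strongly on each other. One might therefore hope for a short list of shapes at each depth, at least if homeomorphisms replace affine maps and the numbers of components and holes are fixed. We show that there is no such list, and we find the size of the obstruction. The following statements hold for every $N\geq2$, with absolute constants.
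\begin{itemize}
\item For $d\geq d_0$, every abelian group of order at most $2^{cd^3N^2}$ is the first homology group of a connected decision boundary of type $(d,N)$ with no higher homology. The exponent is optimal up to a constant factor (Theorem~\ref{thm:prescribed}).
\item For $d\geq d_0$, the largest order of a torsion class is $2^{2^{\Theta(dN)}}$. Thus a second hidden layer takes us from contractible boundaries to torsion that is doubly exponential in the number of neurons (Theorem~\ref{thm:largest}).
\item For every $d\geq2$, there are $2^{\Theta(d^3N^2)}$ decision boundaries up to homeomorphisms of $\IR^d$. For $d\geq d_0$, this remains true if we count only those with the Betti numbers of a hyperplane (Theorem~\ref{thm:count}).
\end{itemize}
The upper bounds hold for all real parameters. The lower bounds are attained on open sets of parameters, so a general position assumption as in \cite{VLL} does not remove them.

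\paragraph{Previous Works.}
Networks of the form \eqref{eq:net} are known mainly for their topological limitations. They are not universal approximators \cite{HS,Johnson}, the components of their decision regions are unbounded \cite{BDS}, and they cannot separate linked manifolds \cite{RL}. Their decision boundaries can nevertheless approximate graphs of smooth functions \cite{VLL2}.

Grigsby and Lindsey \cite{GL} ask which homeomorphism types of decision regions an architecture can express. Quantitative answers have been given in terms of Betti numbers, starting with Bianchini and Scarselli \cite{BS}. The closest such work is that of Ergen and Grillo \cite{EG}. They construct ReLU networks of width at least $2d$ whose Betti numbers grow exponentially with the depth and are robust to perturbations, and they also prove upper bounds. Beshkov \cite{Beshkov} realizes wedges and products of spheres as images of networks. Betti numbers do not distinguish any of the examples in our first two theorems from a hyperplane. We know of no earlier bounds on torsion in decision boundaries.

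For simplicial complexes, Kalai \cite{Kalai} showed that two-dimensional complexes on $n$ vertices can have torsion of order $2^{\Theta(n^2)}$ and no more. Newman \cite{Newman} used repeated doubling to realize every abelian group of order at most $2^{cn^2}$. Torsion of order $m$ in the first homology requires $\Omega(\log m)$ triangles, so spending one neuron on each triangle would only reach orders $2^{O(dN)}$. Our networks instead describe exponentially many triangles implicitly. As a result, the smallest missing group and the largest occurring group are exponentially far apart in the exponent, unlike in the simplicial case.

Several of our tools are borrowed. The sawtooth function comes from \cite{Montufar,Telgarsky}. Storing quadratically many numbers in two layers, and many bits in one weight, is familiar from work on memorization and VC dimension \cite{YSJ,BHLM}. Encoding an exponentially large graph in a geometric configuration space goes back to Reif \cite{Reif}. Our upper bounds combine the sign sequences of \cite{Masden} with the counting method of Goodman and Pollack \cite{GP}, see also \cite{BV}, and with the determinant bound on torsion used in \cite{Kalai,Soule}.

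\paragraph{Outline.}
Section~\ref{sec:structure} gives a stability criterion and the upper bounds. Section~\ref{sec:construction} builds polyhedra with prescribed homology that are zero sets of small networks. Section~\ref{sec:application} combines these into the three theorems, and Section~\ref{sec:conclusion} concludes.

\section{The Topological Structure of Decision Boundaries}
\label{sec:structure}

We write $x^+=\mathrm{ReLU}(x)$, $x^-=(-x)^+$, $Q=\IR^d_+$, and $\one=(1,\dots,1)$. A network of type $(d,N)$ has $W=(d+1)(dN+1)$ parameters, which we collect in a vector $\theta$. Homology has integer coefficients.

\begin{definition}[Equivalence and Stability]
Two decision boundaries are \emph{topologically equivalent} if a homeomorphism of $\IR^d$ maps one onto the other. The decision boundary $\Gamma_\theta$ is \emph{stable} if it is topologically equivalent to $\Gamma_{\theta'}$ for all $\theta'$ near $\theta$.
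\end{definition}

In particular, the class of a stable decision boundary is attained by networks in which every matrix $A^{(k)}$ is invertible.

\subsection{Reduction to the Non-Negative Orthant}

If $A^{(1)}$ is invertible, an affine change of variables gives $F(x)=G(x^+)$, where $G$ consists of the remaining layers. This is the cone projection of \cite{VLL} in canonical coordinates. The homotopy $x\mapsto x^+-(1-t)x^-$ preserves $F$ and deformation retracts $\Gamma$ onto $\Gamma\cap Q$. For $N=1$ the latter set is convex, so a non-empty $\Gamma$ is contractible.

Call $G$ \emph{coercive} if $G(y)\geq c|y|-C$ on $Q$ for some $c,C>0$. The exceptional levels in the next lemma are the values on flat cells, as in \cite{GL,GLM}.

\begin{lem}[Stability]\label{lem:stable}
Let $N\geq2$ and let $G$ be a coercive network of type $(d,N-1)$. The decision boundary $\{x:G(x^+)=\eta\}$ of type $(d,N)$ deformation retracts onto
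\begin{align}
Z=\{y\in Q:G(y)=\eta\}
\end{align}
and it is stable for all but finitely many $\eta\in\IR$.
\end{lem}

\begin{proof}
The retraction was given above. Partition $Q$ according to the signs, in $\{-,0,+\}$, of the coordinates and of all preactivations of $G$. This gives finitely many relatively open convex cells, and $G$ is affine on each. Exclude the values that $G$ takes on cells where it is constant. For any other $\eta$, absorb $\eta$ into the output bias, so that $Z$ is the zero set of $G$ in $Q$. It is compact. Below, $G'$ is a network with parameters sufficiently close to those of $G$.

\emph{A transverse vector field.}
For $q\in Z$, choose a vector $v_q$ parallel to the cell of $q$ along which $G$ has slope $1$. A \emph{pattern} $\omega$ replaces each ReLU by the identity or by zero, and turns $G$ into an affine function $G^\omega$. Call $\omega$ compatible with $q$ if it uses the identity for neurons with positive preactivation at $q$, and zero for those with negative preactivation. By induction over the layers, $G^\omega=G$ on the cell of $q$ for each compatible $\omega$. Hence $\nabla G^\omega\cdot v_q=1$.

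Choose a small ball $U_q\subset\IR^d$ around $q$ in which the coordinates and preactivations that are non-zero at $q$ keep their signs, also for $G'$. Every pattern of $G'$ in $U_q$ is compatible with $q$. Thus every affine piece of $G'$ in $U_q$ has slope at least $1/2$ along $v_q$.

Cover $Z$ by finitely many of these balls. Take smooth functions $\chi_q\geq0$ with compact support in $U_q$ whose sum is $1$ on a neighborhood $\Omega$ of $Z$, and let $\Phi_t$ be the flow of $V=\sum_q\chi_qv_q$. Both $G$ and $G'$ increase at rate at least $1/2$ along flow lines in $\Omega$. If $y\in U_q$ and $y_i=0$, then $q_i=0$, and so $(v_q)_i=0$. Therefore $V$ is tangent to all coordinate hyperplanes, and $\Phi_t$ preserves the sign of every coordinate.

\emph{A homeomorphism of $Q$.}
Choose $\epsilon>0$ with $\Phi_t(Z)\subset\Omega$ for $|t|\leq2\epsilon$. Since $G$ increases along the flow, $(q,t)\mapsto\Phi_t(q)$ embeds $Z\times[-\epsilon,\epsilon]$ in $Q$. The image $O$ of $Z\times(-\epsilon,\epsilon)$ is open in $Q$, because a sign change of $G$ along a flow line persists on nearby flow lines. By compactness and coercivity, $|G(y)|\geq c'(1+|y|)$ on $Q\setminus O$ for some $c'>0$. On the other hand, $\sup_y|G'(y)-G(y)|/(1+|y|)$ tends to zero with the perturbation. Hence $G'$ has the sign of $G$ on $Q\setminus O$.

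It follows that $G'$ has exactly one zero $\Phi_{t(q)}(q)$ on each flow segment, with $t(q)\in(-\epsilon,\epsilon)$ continuous in $q$, and no other zeros in $Q$. Reparametrize each segment by the two-piece linear map that fixes $\pm\epsilon$ and sends $0$ to $t(q)$. Extending by the identity gives a homeomorphism $h$ of $Q$ that preserves the signs of the coordinates and maps $Z$ onto the zero set of $G'$ in $Q$.

\emph{Extension to $\IR^d$.}
The map $H(x)=h(x^+)-x^-$ satisfies $H(x)^+=h(x^+)$ and $H(x)^-=x^-$. It is a homeomorphism, with inverse obtained in the same way from $h^{-1}$, and it maps $\{G(x^+)=0\}$ onto $\{G'(x^+)=0\}$. Finally, a small perturbation of the first layer is an invertible affine change of variables.
\end{proof}

\subsection{Partition of the Domain and Upper Bounds}

We now allow arbitrary parameters. To account for the behavior at infinity, introduce a variable $s$ and multiply every bias by $s$. Let $\phi_1,\dots,\phi_r$, where $r=dN+d+2$, be the coordinates of $(x,s)$, the preactivations, and the output. For $\sigma\in\{-,0,+\}^r$ put
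\begin{align}
S_\sigma=\{(x,s)\in\IR^{d+1}:\operatorname{sign}\phi_j(x,s)=\sigma_j\text{ for all }j\}
\end{align}
Let $\phi_j^\sigma$ be the linear form obtained by replacing each ReLU with the identity if its sign in $\sigma$ is $+$, and with zero otherwise. Suppose that at some point either family, $(\phi_j)$ or $(\phi_j^\sigma)$, satisfies the conditions prescribed by $\sigma$ with weak inequalities. Induction over the layers shows that the two families agree at this point. Hence a non-empty $S_\sigma$ is a relatively open polyhedral cone, and its faces are the non-empty $S_\tau$ for which $\tau$ arises from $\sigma$ by changing entries to zero.

\begin{lem}[Upper Bound on the Number of Classes]\label{lem:upper-count}
For $d,N\geq2$, the decision boundaries of type $(d,N)$ fall into at most $2^{8d^3N^2}$ topological equivalence classes.
\end{lem}

\begin{proof}
The cones $S_\sigma$ cut the sphere $\{|x|_1+|s|=1\}$ into a polytopal complex. Its face poset is determined by the set $\Sigma(\theta)$ of sign vectors that occur. If $\Sigma(\theta)=\Sigma(\theta')$, barycentric subdivision gives a homeomorphism of the sphere that matches cells with equal labels. It preserves the hemisphere $\{s>0\}$, which is identified with $\IR^d$ by $(x,s)\mapsto x/s$, and it maps $\Gamma_\theta$ onto $\Gamma_{\theta'}$. So it suffices to count the sets $\Sigma(\theta)$.

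The forms $\phi_j^\sigma$ are the rows of an $r\times(d+1)$ matrix of rank $d+1$. The signs of its maximal minors determine which sign vectors these forms attain \cite[Chapter~3]{OM}, and hence whether $S_\sigma$ is empty. There are at most $2^{dN}$ such matrices. Thus $\Sigma(\theta)$ is determined by the signs of at most $m=2^{dN+r}$ polynomials in $\theta$, each of degree at most $\gamma=(d+1)(N+1)\leq W$.

For $m\geq W$, any $m$ polynomials of degree at most $\gamma$ in $W$ variables attain at most $(8e\gamma m/W)^W$ vectors in $\{-,0,+\}^m$. This is the form of Warren's theorem given in \cite{GJ}. The binary logarithm of this number is at most
\begin{align}
(d+1)(dN+1)(2dN+d+7)\leq \tfrac32d\cdot\tfrac54dN\cdot\tfrac{17}4dN\leq8d^3N^2
\end{align}
which proves the lemma.
\end{proof}

\begin{lem}[Upper Bound on Torsion]\label{lem:upper-torsion}
If $\Gamma$ has type $(d,N)$ with $d,N\geq2$, then the torsion subgroup of each $H_j(\Gamma)$ has order at most $2^{2^{6dN}}$.
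\end{lem}

\begin{proof}
By semialgebraic triviality \cite[Section~9.3]{BCR}, the function $|x|_1$ on $\Gamma$ is a trivial fibration over $[\varrho,\infty)$ for large $\varrho$. So $\Gamma$ deformation retracts onto $\Gamma\cap\{|x|_1\leq\varrho\}$. This set is a polytopal complex, whose cells are given by the signs of the coordinates, the preactivations, and $\varrho-|x|_1$. It has $n\leq2\cdot3^{dN+d}$ cells, and its boundary matrices have entries in $\{0,\pm1\}$.

The torsion of $H_j$ equals the torsion of the cokernel of $\partial_{j+1}$. By the Smith normal form, its order divides every non-zero minor of $\partial_{j+1}$ of the largest size for which such minors exist. Hadamard's inequality bounds it by $n^{n/2}\leq2^{n^2}$, and $n^2\leq4\cdot27^{dN}\leq2^{6dN}$.
\end{proof}

\section{Polyhedra with Prescribed Homology}
\label{sec:construction}

We say that a space \emph{has homology $\mcA$} if it is path-connected, $H_1\cong\mcA$, and $H_j=0$ for $j\geq2$. When $\mcA$ is finite, the Betti numbers of such a space are $1,0,0,\dots$, the same as for a hyperplane.

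The construction has three steps. We first show that compact zero sets of non-negative networks can be turned into stable decision boundaries. We then attach a polyhedron to any presentation of a group in which each generator is a sum of two generators. Last, we find very long presentations of this kind that a small network can recognize.

\subsection{Definable Sets}

\begin{definition}[Definable Set]
Let $w,\delta\geq1$. A set $X\subseteq\IR^n$ is \emph{$(w,\delta)$-definable} if $n\leq w$ and $X$ is the zero set of a function $\rho:\IR^n\to[0,\infty)$ computed by a ReLU network with at most $\delta$ hidden layers of at most $w$ neurons each.
\end{definition}

If two subsets of $\IR^n$ are $(w,\delta)$-definable, then their intersection and their union are $(2w,\delta+1)$-definable. Indeed, we run the networks in parallel and output $\rho+\rho'$ or $\min(\rho,\rho')=\rho^+-(\rho-\rho')^+$. The preimage of such a set under an affine map from $\IR^{n'}$ is $(\max(w,n'),\delta)$-definable. Cartesian products are intersections of affine preimages.

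\begin{lem}[From Definable Sets to Decision Boundaries]\label{lem:realize}
Let $X\subset\IR^n_+$ be non-empty, compact and $(w,\delta)$-definable. Then $X$ is homotopy equivalent to a stable decision boundary of type $(d,N)$ in each of the cases
\begin{align}
\text{\rm(i)}\ \ d\geq w+2,\ N\geq\delta+1
\qquad\qquad
\text{\rm(ii)}\ \ d\geq4w\delta+4,\ N\geq2
\end{align}
\end{lem}

\begin{proof}
(i) Choose $K$ with $\one\cdot x\leq K$ on $X$. For $(x,z)\in\IR^n_+\times\IR^{d-n}_+$ put
\begin{align}
\rho_1(x)=\rho(x)+(\one\cdot x-K)^+,\qquad G(x,z)=\rho_1(x)+\one\cdot z
\end{align}
This needs two additional neurons per layer. After padding with zero neurons and identity layers, $G$ is a coercive network of type $(d,N-1)$. In its level set $Z=\{\one\cdot z=\eta-\rho_1(x)\}\cap Q$, move $z$ linearly to $(\one\cdot z,0,\dots,0)$. This deformation retracts $Z$ onto a copy of $Y_\eta=\{x\in\IR^n_+:\rho_1(x)\leq\eta\}$.

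Triangulate the compact polyhedron $Y_1$ so that $\rho_1$ is affine on each simplex. Let $\eta>0$ be smaller than every positive value at a vertex. Each point of $Y_\eta$ then has positive barycentric weight on the vertices where $\rho_1=0$. Decreasing the other weights linearly to zero, and renormalizing, deformation retracts $Y_\eta$ onto $X$. Lemma~\ref{lem:stable} applies for all but finitely many of these $\eta$.

(ii) Introduce a new input $h_\nu$ for each of the at most $w\delta$ neurons of $\rho$. The preactivations $\phi_\nu$ and the output $\phi_0$ become affine functions of $(x,h)$. The set
\begin{align}
X'=\{(x,h):\phi_0=0,\ h_\nu=\phi_\nu^+\text{ for all }\nu\}
\end{align}
lies in the non-negative orthant and is the graph of a continuous map on $X$. Consider
\begin{align}
\psi(h,\phi)=|h|-\phi^++2(\phi-h)^+=(h-\phi^+)+2(-h)^++2(\phi-h)^+
\end{align}
If $h\geq\phi^+$, then $\psi=h-\phi^+$. Otherwise $\phi^+-h=\max(-h,\phi-h)>0$, and so $\psi\geq\phi^+-h$. Hence $\psi\geq0$, with equality exactly when $h=\phi^+$. Since $\psi$ uses four neurons in one layer, the function $|\phi_0|+\sum_\nu\psi(h_\nu,\phi_\nu)$ shows that $X'$ is $(4w\delta+2,1)$-definable. Now apply (i) to $X'$.
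\end{proof}

\paragraph{Counters and Tables.}
Fix integers $k,D\geq1$, which will be proportional to $d$ and $N$, and put
\begin{align}
R=2^{kD}
\end{align}
All constants hidden in $O(\cdot)$ are absolute. The linear function $\lambda(x)=\sum_{t=1}^k2^{D(t-1)}x_t$ maps the grid $\{0,\dots,2^D-1\}^k$ bijectively onto $\{0,\dots,R-1\}$, so a grid point serves as a counter.

Let $\Lambda(t)=|2t-1|$. Its $n$-fold iterate $\Lambda^n$ is computed by $n$ layers of two neurons. It maps each dyadic subinterval of $[0,1]$ of length $2^{-n}$ affinely onto $[0,1]$, and it exceeds $1$ outside $[0,1]$. Its zeros are the odd multiples of $2^{-n}$ in $(0,1)$.

\begin{lem}[Counters and Tables]\label{lem:tables}
The grid $\{0,\dots,2^D-1\}^k$ is $(O(k),O(D))$-definable. For any numbers $c_1,\dots,c_{k^2D}\geq0$, so is the table
\begin{align}\label{eq:table}
\bigl\{(s,e_t,c_{k(s-1)+t}):1\leq s\leq kD,\ 1\leq t\leq k\bigr\}\subset\IR\times\IR^k\times\IR
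\end{align}
where $s,t$ are integers and $e_t$ is the $t$-th standard basis vector.
\end{lem}

\begin{proof}
The grid is the zero set of $\sum_t\Lambda^{D+1}\bigl((2x_t+1)2^{-D-1}\bigr)$. The set $\{e_1,\dots,e_k\}$ is the intersection of the grid $\{0,1\}^k$ with a hyperplane. For $K\geq\max_ac_a$, define
\begin{align}
f_0(s)=1-\sum_{r=1}^{kD}\bigl(1-2|s-r|\bigr)^+,\qquad
f(s,u)=\sum_{r=1}^{kD}\Bigl(\sum_{t=1}^kc_{k(r-1)+t}\,u_t-K|s-r|\Bigr)^+
\end{align}
Then $f_0\geq0$ has zero set $\{1,\dots,kD\}$, and $f(s,e_t)=c_{k(s-1)+t}$ for $s$ in this set. Two layers of width $O(k)$ can evaluate $k$ terms of either sum while copying the inputs and the partial sum. So both functions need width $O(k)$ and depth $2D$. The table is the set of $(s,u,y)$ with $f_0(s)=0$, $u\in\{e_1,\dots,e_k\}$ and $|f(s,u)-y|=0$.
\end{proof}

\subsection{A Polyhedron over a Triangle}

Let $P=[0,K]^n$ be a box and let $E\subset P\setminus\{0\}$ be a finite non-empty set of \emph{labels}. Two maps $\alpha,\beta:E\to E$ define the abelian group
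\begin{align}\label{eq:group}
\mcA(\alpha,\beta)=\bigl\langle g_\ell\ (\ell\in E)\ \big|\ g_\ell=g_{\alpha(\ell)}+g_{\beta(\ell)}\bigr\rangle
\end{align}
Put $E_0=E\cup\{0\}$, and record the relations in the set of $3|E|+1$ triples
\begin{align}\label{eq:triples}
\mcR=\{(0,0,0)\}\cup\bigl\{(\ell,0,\ell),\ (0,\ell,\ell),\ (\alpha(\ell),\beta(\ell),\ell):\ell\in E\bigr\}\subset E_0^3
\end{align}
Let $\Delta\subset\IR^2_+$ be a triangle with vertices $o_0,o_1,o_2$ and oriented sides $\Delta_1=[o_0,o_1]$, $\Delta_2=[o_1,o_2]$, $\Delta_3=[o_0,o_2]$. Define the compact set
\begin{align}\label{eq:X}
\boxed{X=\bigl(\{o_0,o_1,o_2\}\times P^3\bigr)\ \cup\ \bigcup_{r=1}^3\bigl(\Delta_r\times\{\xi\in P^3:\xi_r\in E_0\}\bigr)\ \cup\ \bigl(\Delta\times\mcR\bigr)}
\end{align}
Over the interior of $\Delta$, the three entries of $\xi=(\xi_1,\xi_2,\xi_3)$ must form a relation. Over a side, one entry must lie in $E_0$ and the other two move freely. Over a vertex, all three are free. The formula has five terms however large $E$ is.

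\begin{lem}[Homology of the Polyhedron]\label{lem:homology}
If $\mcA(\alpha,\beta)$ is finite, then $X$ has homology $\mcA(\alpha,\beta)$.
\end{lem}

\begin{proof}
Let $X^j$ be the part of $X$ over the $j$-skeleton of $\Delta$, and let $X^{-1}=\emptyset$. The set $X^0$ consists of three disjoint convex sets. We get $X^1$ by attaching the prisms $\Delta_r\times\{\xi\in P^3:\xi_r=\ell\}$, for $\ell\in E_0$, along their two ends. These prisms have convex cross-sections and are disjoint outside $X^0$. We get $X^2=X$ by attaching the disjoint triangles $\Delta\times\{\xi\}$, for $\xi\in\mcR$, along their boundaries.

Thus $H_*(X^j,X^{j-1})$ is free and concentrated in degree $j$, with one generator for each attached piece. The proof of the cellular homology theorem \cite[Section~2.2]{Hatcher} shows that $H_*(X)$ is the homology of
\begin{align}
\IZ^{\mcR}\xrightarrow{\ \partial\ }\IZ^{\{1,2,3\}\times E_0}\longrightarrow\IZ^3,
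\qquad
\partial\xi=[1,\xi_1]+[2,\xi_2]-[3,\xi_3]
\end{align}
Here $[r,\ell]$ is the class of any segment $\Delta_r\times\{\xi\}$ with $\xi_r=\ell$.

The triple $(0,0,0)$, the classes $[r,0]$ and the three vertices span the chain complex of a triangle, which has the homology of a point. The quotient by this subcomplex therefore computes the reduced homology of $X$. It consists of a single map $\IZ^{3|E|}\to\IZ^{3|E|}$, from degree two to degree one. In the cokernel, the triples $(\ell,0,\ell)$ and $(0,\ell,\ell)$ identify $[1,\ell]$, $[2,\ell]$ and $[3,\ell]$ with one element $g_\ell$. The remaining triples impose exactly the relations \eqref{eq:group}. Hence $X$ is connected and $H_1(X)\cong\mcA(\alpha,\beta)$. A square integer matrix with finite cokernel is injective, so $H_2(X)=0$.
\end{proof}

\subsection{Short Descriptions of Finite Abelian Groups}

\begin{definition}[Program]
A \emph{program} with $M$ rows is a list of integers $(m_a,\kappa_a,p_a,q_a)$, $a=1,\dots,M$, with $1\leq m_a,\kappa_a\leq R$, $1\leq p_a,q_a\leq M$ and $\kappa_{p_a}=\kappa_{q_a}=\kappa_a$. It \emph{presents} the abelian group with generators $y_{a,j}$, $0\leq j<\kappa_a$, and relations
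\begin{align}\label{eq:program}
y_{a,j}=y_{p_a,j}+m_a\,y_{q_a,j}
\end{align}
\end{definition}

The multiplier $m_a$ holds up to $kD$ bits. The index $j$ produces $\kappa_a$ independent copies of a group at no cost in rows.

\begin{lem}[Existence of Short Programs]\label{lem:program}
Every abelian group $\mcA$ of order at most $2^{k^3D^2/32}$ is presented by a program with at most $k^2D$ rows.
\end{lem}

\begin{proof}
The single relation $z_0=z_0+z_0$ presents the trivial group. For $\IZ/n$ with $n\geq2$, write $n+1=\sum_{r=1}^hc_rR^{h-r}$ with digits $c_r\in\{1,\dots,R\}$. Then $R^{h-1}\leq n$, so $h\leq1+\log_2n/(kD)$. Take generators $z_0,\dots,z_h,z_1',\dots,z_h'$ and the $2h+1$ relations
\begin{align}\label{eq:horner}
z_0=z_0+z_0,\qquad z_r'=z_0+R\,z_{r-1},\qquad z_r=z_r'+c_rz_h\qquad(1\leq r\leq h)
\end{align}
Each has the form \eqref{eq:program}. The first says that $z_0=0$. Eliminating $z_1',z_1,z_2',\dots,z_h'$ in turn leaves one generator $z_h$ and one relation $z_h=(n+1)z_h$. So \eqref{eq:horner} presents $\IZ/n$.

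Now let $b=\log_2|\mcA|>0$. Collecting equal invariant factors gives
\begin{align}
\mcA\cong\bigoplus_{t=1}^s(\IZ/n_t)^{\mu_t},\qquad 1<n_1<\dots<n_s,\quad n_t\mid n_{t+1},\quad\mu_t\geq1
\end{align}
Since $n_t\geq2^t$, we have $s\leq\sqrt{2b}$. Also $\mu_t\leq b\leq(kD)^3/32\leq R$. For each $t$, use one block \eqref{eq:horner} with $n=n_t$, and put $\kappa_a=\mu_t$ in all its rows. The resulting program presents $\mcA$, and its number of rows is at most
\begin{align}
3s+\frac{2b}{kD}\leq\frac34k^{3/2}D+\frac1{16}k^2D\leq k^2D
\end{align}
as required.
\end{proof}

We next replace each multiplication by $m_a$ with $m_a$ additions. The presentation may become exponentially long, but a counter is enough to keep track of it.

\begin{lem}[Definable Polyhedra with Torsion]\label{lem:main}
There is an absolute integer $C_0\geq1$ with the following property. Let $\mcA$ be an abelian group of order at most $2^{k^3D^2/32}$, or let $\mcA=\IZ/(2^R-1)$. Then some compact $(C_0k,C_0D)$-definable subset of $\IR_+^{9k+17}$ has homology $\mcA$.
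\end{lem}

\begin{proof}
In the first case, take the program from Lemma~\ref{lem:program}. On the set of triples $(a,i,j)$ with $1\leq a\leq M$, $0\leq i<m_a$ and $0\leq j<\kappa_a$, define
\begin{align}
\alpha(a,i,j)=\begin{cases}(a,i+1,j)&\text{if }i<m_a-1\\(p_a,0,j)&\text{if }i=m_a-1\end{cases}
\qquad\quad
\beta(a,i,j)=(q_a,0,j)
\end{align}
Write $y_{a,j}=g_{(a,0,j)}$. The relations \eqref{eq:group} with $i\geq1$ are equivalent to
\begin{align}
g_{(a,i,j)}=y_{p_a,j}+(m_a-i)\,y_{q_a,j}\qquad(1\leq i<m_a)
\end{align}
and so they just eliminate these generators. The relations with $i=0$ then become \eqref{eq:program}. Hence $\mcA(\alpha,\beta)\cong\mcA$.

In the second case, take the one-row program $(R,1,1,1)$ and the same map $\alpha$, but put $\beta=\alpha$. The relations are $g_i=2g_{i+1}$ with indices modulo $R$, and they present $\IZ/(2^R-1)$.

It remains to place the labels in Euclidean space. Consider vectors
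\begin{align}
\ell=(s,u,m,\kappa,p,q,x,x')\in\IR^{3k+5},\qquad u,x,x'\in\IR^k
\end{align}
and the affine functions $a=k(s-1)+\sum_tt\,u_t$, $i=\lambda(x)$ and $j=\lambda(x')$. Store the four columns of the program in four tables \eqref{eq:table}, padded with zeros. Let $E$ be the set of $\ell$ such that
\begin{itemize}
\item $(s,u,m)$, $(s,u,\kappa)$, $(s,u,p)$ and $(s,u,q)$ lie in the respective tables,
\item $x$ and $x'$ lie in the grid, $i\leq m-1$, and $j\leq\kappa-1$.
\end{itemize}
The map $\ell\mapsto(a,i,j)$ is a bijection from $E$ onto the triples above. The set $E$ lies in some box $P=[0,K]^{3k+5}$, and $0\notin E$ because $s\geq1$. For $\ell,\bar\ell\in E$, the equation $\bar\ell=\alpha(\ell)$ holds exactly when
\begin{align}
(\bar a,\bar\imath,\bar\jmath)=(a,i+1,j)
\qquad\text{or}\qquad
\bigl(\,i=m-1\ \text{ and }\ (\bar a,\bar\imath,\bar\jmath)=(p,0,j)\,\bigr)
\end{align}
In the first case, $\bar\ell=\beta(\ell)$ holds exactly when $(\bar a,\bar\imath,\bar\jmath)=(q,0,j)$. All these equations are affine in $(\ell,\bar\ell)$.

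Therefore $E$, the set $\mcR$ in \eqref{eq:triples}, and the set $X\subset\IR_+^{9k+17}$ in \eqref{eq:X} are obtained by an absolutely bounded number of unions, intersections and affine preimages. The starting sets are grids, tables, and convex polyhedra given by $O(k)$ inequalities. Such a polyhedron is the zero set of a sum of $O(k)$ ReLUs, and Lemma~\ref{lem:tables} covers grids and tables. Thus $X$ is $(O(k),O(D))$-definable. It has homology $\mcA$ by Lemma~\ref{lem:homology}.
\end{proof}

\section{Application to Networks with Two or More Layers}
\label{sec:application}

\subsection{Torsion in Decision Boundaries}

Put $d_0=8C_0^2$. For $d\geq d_0$ and $N\geq2$, choose
\begin{align}\label{eq:choice}
k=\Bigl\lfloor\frac d{d_0}\Bigr\rfloor\geq\frac d{2d_0},
\qquad
D=\max\Bigl(1,\Bigl\lfloor\frac{N-1}{C_0}\Bigr\rfloor\Bigr)\geq\frac N{4C_0}
\end{align}
If $N>C_0$, then $d\geq C_0k+2$ and $N\geq C_0D+1$, so Lemma~\ref{lem:realize}(i) applies to the sets in Lemma~\ref{lem:main}. If $N\leq C_0$, then $D=1$ and $d\geq4C_0^2k+4$, so Lemma~\ref{lem:realize}(ii) applies. In both cases, each of these sets is homotopy equivalent to a stable decision boundary of type $(d,N)$.

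\begin{thm}[Prescribed Torsion]\label{thm:prescribed}
There is an absolute constant $c>0$ such that the following holds for all $d\geq d_0$ and $N\geq2$. For every abelian group $\mcA$ with
\begin{align}
\boxed{|\mcA|\leq2^{c\,d^3N^2}}
\end{align}
some stable decision boundary of type $(d,N)$ has homology $\mcA$. Conversely, some cyclic group of order at most $2^{9d^3N^2}$ is not the torsion subgroup of $H_j(\Gamma)$ for any $j$ and any $\Gamma$ of type $(d,N)$.
\end{thm}

\begin{proof}
By \eqref{eq:choice}, $k^3D^2/32\geq cd^3N^2$ for an absolute $c>0$, so the first claim follows from Lemma~\ref{lem:main}. By Lemma~\ref{lem:upper-count}, at most $(d+1)2^{8d^3N^2}<2^{9d^3N^2}$ different groups occur as torsion subgroups in the degrees $0,\dots,d$, and homology vanishes in higher degrees. Hence one of the cyclic groups of order $1,\dots,2^{9d^3N^2}$ is missing.
\end{proof}

For example, the least width at which two hidden layers realize all abelian groups of order at most $m$ is $\Theta((\log m)^{1/3})$ as $m\to\infty$. Particular groups are much cheaper.

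\begin{thm}[Largest Torsion]\label{thm:largest}
For $d\geq d_0$ and $N\geq2$, let $t(d,N)$ be the largest order of a torsion element in any $H_j(\Gamma)$, where $\Gamma$ has type $(d,N)$. There is an absolute constant $c>0$ such that
\begin{align}
\boxed{2^{2^{c\,dN}}\leq t(d,N)\leq2^{2^{6dN}}}
\end{align}
The lower bound is attained by a stable decision boundary with the Betti numbers of a hyperplane.
\end{thm}

\begin{proof}
The upper bound is Lemma~\ref{lem:upper-torsion}. By Lemma~\ref{lem:main}, some stable decision boundary has homology $\IZ/(2^R-1)$. We have $2^R-1\geq2^{\sqrt R}$, and $\sqrt R=2^{kD/2}\geq2^{cdN}$ by \eqref{eq:choice}.
\end{proof}

\begin{rem}[Decision Regions and Hypotheses]
In Lemma~\ref{lem:realize}, the decision region $\{x:G(x^+)\leq\eta\}$ also deformation retracts onto a copy of $Y_\eta$. Both constructions therefore give the same homology for this closed region, which is the object studied in \cite{EG}. The hypothesis $N\geq2$ is needed, since generic non-empty decision boundaries of type $(d,1)$ are contractible. Some lower bound on $d$ is also needed, since compact polyhedra in $\IR^3$ have torsion-free homology by Alexander duality. We have not tried to optimize $d_0$.
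\end{rem}

\subsection{The Number of Decision Boundaries}

We finish with the counterpart, for $N\geq2$, of the count of $d$ classes in \cite{VLL}. In low dimensions we use the way the decision regions adjoin each other in place of torsion.

\begin{thm}[Number of Decision Boundaries]\label{thm:count}
Let $\tau(d,N)$ be the number of topological equivalence classes of decision boundaries of type $(d,N)$. There is an absolute constant $c>0$ such that, for all $d,N\geq2$,
\begin{align}
\boxed{2^{c\,d^3N^2}\leq\tau(d,N)\leq2^{8d^3N^2}}
\end{align}
The lower bound counts only stable decision boundaries. For $d\geq d_0$, there are at least $\lfloor2^{cd^3N^2}\rfloor$ homotopy types among those with the Betti numbers of a hyperplane.
\end{thm}

\begin{proof}
The upper bound is Lemma~\ref{lem:upper-count}. The last statement follows by applying Theorem~\ref{thm:prescribed} to cyclic groups. There are always at least two stable classes: for $G=\one\cdot y$ and $G=|\one\cdot y-1|$, with small $\eta>0$, Lemma~\ref{lem:stable} gives boundaries with one and two components. After decreasing $c$, this settles the case $d\geq d_0$ and the finitely many cases with $d<d_0$ and $N<14$. It remains to find $2^{\Omega(N^2)}$ stable classes for $d\geq2$ and $N\geq14$.

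Put $n=\lfloor(N-2)/4\rfloor\geq3$ and choose $m_1,\dots,m_n\in\{1,\dots,2^n\}$. For $y\in Q$, write $s=y_1$ and $\zeta=y_2+\dots+y_d$, and let
\begin{align}
h=f(s)-\zeta,\qquad f(s)=\sum_{a=1}^n\bigl(m_a2^{-n}-|s-2a|\bigr)^+-(s-2n-1)^+
\end{align}
The graph of $f$ has $n$ tents with disjoint interiors. We can write $f(s)=\sum_{j=1}^J\gamma_j(s-t_j)^+$ with $J=3n+1$ and $0<t_1\leq\dots\leq t_J$. Use $J$ layers of two neurons,
\begin{align}
u_1=(s-t_1)^+,\quad v_1=K+\zeta,\quad u_{j+1}=(u_j+t_j-t_{j+1})^+,\quad v_{j+1}=(v_j-\gamma_ju_j)^+
\end{align}
and put $\tilde h=K-v_J+\gamma_Ju_J$. Then $u_j=(s-t_j)^+$ and $\tilde h\leq h$ on $Q$. For large $K$, equality holds on the compact set $\{y\in Q:h\geq0\}$. Thus $h$ and $\tilde h$ have the same positive level sets. Since $\Lambda^n(t)=1-2^nt$ for $t\leq0$, the network $G=\Lambda^n\circ\tilde h$ is coercive. It has $4n+1\leq N-1$ layers. Pad it to type $(d,N-1)$ and choose $\eta\in(0,1)$ so that Lemma~\ref{lem:stable} gives a stable decision boundary $\Gamma$.

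The equation $\Lambda^n(t)=\eta$ has one solution in each open dyadic subinterval of $(0,1)$ of length $2^{-n}$, and no others. In the $(s,\zeta)$-quadrant, the level set $G=\eta$ therefore consists of $m_a$ nested arcs under the $a$-th tent, for each $a$, with endpoints on the $s$-axis. Form the graph whose vertices are the components of the complement, two of them being adjacent when their closures meet. It consists of $n$ paths of lengths $m_1,\dots,m_n$ with a common endpoint.

The map $x\mapsto(x_1^+,x_2^++\dots+x_d^+)$ from $\IR^d$ to the quadrant has path-connected fibers and a continuous section. Hence the components of $\IR^d\setminus\Gamma$ give the same graph. This graph is invariant under topological equivalence, and since $n\geq3$ it determines the multiset $\{m_1,\dots,m_n\}$. We obtain at least $2^{n^2}/n!\geq2^{n^2/3}$ classes.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

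The classification of decision boundaries in \cite{VLL} is special to a single hidden layer. For $N\geq2$, any classification must list $2^{\Omega(d^3N^2)}$ shapes, and up to homeomorphisms of $\IR^d$ a list of length $2^{O(d^3N^2)}$ suffices. Above a fixed dimension, the lower bound already comes from torsion in the first homology group, with all Betti numbers equal to those of a hyperplane. Since there are $\Theta(d^2N)$ parameters, this one group can record $\Theta(dN)$ bits per parameter, none of which is visible to Betti numbers.

Our bounds are sharp only up to the constants in the exponents. We leave open these constants, as well as the least width $d$ for which Theorems~\ref{thm:prescribed} and~\ref{thm:largest} hold.

\end{document}
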